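# Sharp global complexity bounds of the Levenberg-Marquardt method for the monotone nonlinear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Levenberg-Marquardt method (LMM) of Ueda and Yamashita for the Fischer-Burmeister equation $F(x)=0$ of a nonlinear complementarity problem (NCP). We assume that the mapping of the NCP has a locally Lipschitz Jacobian and that the initial level set of $f=\frac12\|F\|^2$ is bounded. For monotone problems, the LMM attains $\|F(x)\|\le\epsilon$ in $O(\epsilon^{-4})$ iterations and $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-4/3})$ iterations. The first bound becomes $O(\epsilon^{-3})$ if the level set stays uniformly away from the kink of the Fischer-Burmeister function. When the two thresholds of the ratio test are distinct, all three bounds are sharp in every dimension $n\ge6$. Thus nonsmoothness costs this method exactly one power of $\epsilon^{-1}$. For $P_0$-functions in dimension $n\ge5$, under the same condition on the thresholds, the worst-case exponent for the residual lies between $3^{n-4}$ and $2\cdot3^n-2$.

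**Keywords** Levenberg-Marquardt methods, Global complexity bound, Monotone complementarity problems, Fischer-Burmeister function

**Mathematics Subject Classification** 90C33, 90C60, 49M15

## 1 Introduction

Given $G:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x$ with $x\ge0$, $G(x)\ge0$ and $x^TG(x)=0$. It is equivalent to the Fischer-Burmeister equation [1]

$$F(x)=0,\qquad F_i(x):=\phi(x_i,G_i(x)),\qquad \phi(a,b):=a+b-\sqrt{a^2+b^2}. \tag{1}$$

The function $\phi$ has a kink at the origin, but $f:=\frac12\|F\|^2$ is continuously differentiable whenever $G$ is. Every stationary point of $f$ solves the NCP if $G$ is monotone [2] or, more generally, a $P_0$-function [3].

Ueda and Yamashita [4] proved that a Levenberg-Marquardt method (LMM) for (1) attains $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations, which is also their bound for smooth equations [5]. For uniformly P-functions they obtained the bound $O(\log\epsilon^{-1})$ for $\|F\|\le\epsilon$. They suggested that monotonicity might also yield a better bound.

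For smooth equations, stationarity bounds of order $\epsilon^{-2}$, up to logarithms, are now known for other damping rules [6, 7]. Rates for the residual are known when a Łojasiewicz inequality is assumed [8]. Yudin and Gasnikov [9] give matching upper and lower bounds for several classes of smooth systems. To our knowledge, no explicit exponent is known for the residual of the LMM on (1) when $G$ is only monotone or $P_0$.

The agreement between [4] and [5] suggests that the kink does no harm. We ask whether this remains true for the work needed to *solve* a monotone NCP, and show that it does not. Under a locally Lipschitz Jacobian and a bounded level set, we obtain the following worst-case orders.

| Problem class | Goal | Upper bound | Lower bound |
|---|---|---|---|
| monotone | $\Vert F\Vert\le\epsilon$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ ($n\ge6$) |
| monotone, kink avoided | $\Vert F\Vert\le\epsilon$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ ($n\ge3$) |
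| monotone | $\Vert\nabla f\Vert\le\epsilon$ | $\epsilon^{-4/3}$ | $\epsilon^{-4/3}$ ($n\ge6$) |
| $P_0$ | $\Vert F\Vert\le\epsilon$ | $\epsilon^{-(2\cdot3^n-2)}$ | $\epsilon^{-3^{n-4}}$ ($n\ge5$) |

The lower bounds hold for every admissible choice of the parameters with distinct ratio thresholds. The hard instance depends on $\epsilon$ and on the parameters, but its Lipschitz constants and level set are bounded independently of $\epsilon$. As in [10], these are lower bounds for a given method. Methods designed for monotone mappings can be faster [11].

The main example has two ingredients. One is a planar monotone mapping whose merit function leads the iterates along a spiral of length about $\epsilon^{-1}$. Spirals are a classical source of counterexamples for gradient methods [12]; here the spiral must be compatible with monotonicity. The other is a small stable oscillation next to the kink, which prevents the LMM from reducing its damping.

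Sections 2 and 3 recall the required facts and the method. Section 4 proves the upper bounds. Section 5 constructs the oscillation, and Sections 6 and 7 prove the lower bounds. Section 8 lists what remains open.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $G'$ for the Jacobian, and $B(0,R)$ for the closed ball of radius $R$. For a possibly nonsymmetric matrix $X$, $X\succeq cI$ means $p^TXp\ge c\|p\|^2$ for all $p$. For positive quantities, $u\asymp v$ means $u=O(v)$ and $v=O(u)$.

## 2 Preliminaries

**Definition 2.1.** *The mapping $G$ is monotone if $(x-y)^T(G(x)-G(y))\ge0$ for all $x,y$. It is a $P_0$-function if for all $x\ne y$ there is $i$ with $x_i\ne y_i$ and $(x_i-y_i)(G_i(x)-G_i(y))\ge0$.*

Let $G$ be continuously differentiable. Then $G$ is monotone if and only if $G'\succeq0$ everywhere. If $G$ is a $P_0$-function, all principal minors of $G'$ are nonnegative [13]. If a matrix $X$ has nonnegative principal minors, then each $v\ne0$ has an index $i$ with $v_i\ne0$ and $v_i(Xv)_i\ge0$ [14].

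Put $r_i(x):=\sqrt{x_i^2+G_i(x)^2}$. By [3], every element $J$ of the Clarke generalized Jacobian $\partial F(x)$ satisfies $\nabla f(x)=J^TF(x)$ and

$$J=D_\alpha+D_\beta G'(x),$$

where $D_\alpha,D_\beta$ are diagonal with entries $\alpha_i,\beta_i\in[0,2]$. If $r_i>0$, then $\alpha_i=1-x_i/r_i$ and $\beta_i=1-G_i/r_i$. Expanding the product gives

$$F_i^2=2r_i^2\alpha_i\beta_i, \tag{2}$$

which also holds when $r_i=0$.

Clearly $\phi(a,b)\le\min(a,b)$. We also use the inequality [15]

$$|\min(a,b)|\le2|\phi(a,b)|. \tag{3}$$

Finally, the gradient of $\frac12\phi^2$ is positively homogeneous of degree one and smooth off the origin. Hence it is globally Lipschitz.

## 3 The Levenberg-Marquardt method

At a point $x$, let $J\in\partial F(x)$ and $g=J^TF(x)$. For a damping value $\mu>0$, the step is

$$d=-(J^TJ+\mu I)^{-1}g,\qquad\text{that is,}\qquad d=-\frac g\mu-\frac{J^TJd}{\mu}. \tag{4}$$

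Its actual and predicted reductions are

$$\mathrm{ared}:=f(x)-f(x+d),\qquad \mathrm{pred}:=f(x)-\tfrac12\|F(x)+Jd\|^2-\tfrac\mu2\|d\|^2 .$$

From (4) we get $\|d\|\le\|g\|/\mu$ and

$$\frac{\|g\|^2}{\|J\|^2+\mu}\le2\,\mathrm{pred}=-g^Td=\|Jd\|^2+\mu\|d\|^2\le\frac{\|g\|^2}{\mu}. \tag{5}$$

With $F^k:=F(x^k)$, the method analyzed in [4] reads as follows.

**The Levenberg-Marquardt Method**

**Step 0:** Fix $\nu_0>0$, $0\le\delta\le1$, $0<\gamma_1<1<\gamma_2$, $0<\eta_1\le\eta_2\le1$ and $x^0$. Let $k=0$.

**Step 1:** Stop if $\nabla f(x^k)=0$. Otherwise take $J\in\partial F(x^k)$ and let $\nu=\nu_k$.

**Step 2:** Compute $d$ and $\rho=\mathrm{ared}/\mathrm{pred}$ for $\mu=\nu\|F^k\|^\delta$. If $\rho<\eta_1$, replace $\nu$ by $\gamma_2\nu$ and repeat Step 2.

**Step 3:** Let $\nu_{k+1}=\nu$ if $\rho<\eta_2$, and $\nu_{k+1}=\gamma_1\nu$ otherwise. Let $\mu_k=\mu$ and $x^{k+1}=x^k+d$. Increase $k$ and return to Step 1.

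Let $K_{\rm total}$ be the number of linear systems solved before the first iterate with $\|\nabla f(x^k)\|\le\epsilon$. Define $\hat K_{\rm total}$ in the same way for $\|F^k\|\le\epsilon$. We always take $0<\epsilon<1$.

**Assumption 3.1.**

(a) *$G$ is continuously differentiable. On $B(0,R+1)$, the norms $\|G\|$, $\|G'\|$ and the Lipschitz constant of $G'$ are at most $L$.*

(b) *The level set $\Omega:=\{x\mid f(x)\le f(x^0)\}$ is contained in $B(0,R)$.*

In Sections 3 and 4, constants depend only on $n$, the constants in the assumptions, and the parameters of the method. The next lemma is essentially contained in [4].

**Lemma 3.1.** *Under Assumption 3.1, Step 2 terminates, and there are constants $\bar\mu,p>0$ with*

$$\mu_k\le\bar\mu,\qquad f(x^k)-f(x^{k+1})\ge p\|\nabla f(x^k)\|^2.$$

*If $\|F^{K-1}\|\ge t>0$, the first $K$ iterations solve $O(K+\log(2+t^{-1}))$ linear systems.*

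*Proof.* Let $C$ bound $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ on $B(0,R+1)$. If $\mu\ge C$, then $\|d\|\le1$, and (5) gives $\mathrm{ared}\ge-g^Td-\frac\mu2\|d\|^2\ge\mathrm{pred}$. The step is then accepted.

The first trial value at iteration $k+1$ is at most $\mu_k$, so $\mu_k\le\max(\nu_0\|F^0\|^\delta,\gamma_2C)$. The bound on the decrease follows from (5). If $l$ trials are rejected in the first $K$ iterations, then $\nu_0\gamma_2^l\gamma_1^Kt^\delta\le\mu_{K-1}\le\bar\mu$, which bounds $l$ as claimed. □

## 4 Global complexity bounds

We begin with quantitative forms of the stationary point arguments of [2] and [3]. Let $U(x):=\|x\|^2+\|G(x)\|^2$.

**Lemma 4.1.** *Let $G$ be monotone and continuously differentiable. For all $x,w\in\mathbb R^n$ and $J\in\partial F(x)$,*

$$(F(x)^Tw)^2\le4U(x)\,\|w\|\,\|J^Tw\|.$$

*In particular, $\|F(x)\|^3\le4U(x)\|\nabla f(x)\|$.*

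*Proof.* Since $G'\succeq0$,

$$2\|w\|\|J^Tw\|\ge(D_\beta w)^TJ^Tw\ge\sum_i\alpha_i\beta_iw_i^2 .$$

By (2) and the Cauchy-Schwarz inequality, $(F^Tw)^2\le2U\sum_i\alpha_i\beta_iw_i^2$. For the last assertion, take $w=F$. □

**Lemma 4.2.** *Let $G$ be a $P_0$-function satisfying Assumption 3.1 (a). There is a constant $C$ with $\|F(x)\|^{3^n}\le C\|\nabla f(x)\|$ on $B(0,R)$.*

*Proof.* Renumber the indices so that $|F_1|\ge\dots\ge|F_n|$, and put $F_{n+1}=0$. Write $g=u+G'^Tv$ with $u=D_\alpha F$ and $v=D_\beta F$.

Fix $j$ with $F_j\ne0$. By (2), $u_i$ and $v_i$ are nonzero and have the same sign for $i\le j$. Apply the property from [14] to the leading $j\times j$ block of $G'^T$. It gives $i\le j$ such that $u_i\sum_{l\le j}(G'^T)_{il}v_l\ge0$. Hence $|u_i|\le|g_i|+2L\sqrt n|F_{j+1}|$, and (2) yields

$$|F_j|^3\le|F_i|^3\le4U|u_i|\le4U\big(\|g\|+2L\sqrt n\,|F_{j+1}|\big).$$

The resulting bound on $|F_j|^3$ is trivial if $F_j=0$. Since $\|g\|$ is bounded, backward induction gives $|F_j|=O(\|g\|^{3^{-(n-j+1)}})$. The case $j=1$ proves the lemma. □

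These inequalities lead to the general bounds.

**Theorem 4.1.** *Let Assumption 3.1 be satisfied.*

(a) *If $G$ is monotone, then $\hat K_{\rm total}=O(\epsilon^{-4})$ and $K_{\rm total}=O(\epsilon^{-4/3})$.*

(b) *If $G$ is a $P_0$-function, then $\hat K_{\rm total}=O(\epsilon^{-(2\cdot3^n-2)})$ and $K_{\rm total}=O(\epsilon^{-(2-2/3^n)})$.*

*Proof.* Let $q=3$ in (a) and $q=3^n$ in (b). By the preceding lemmas, $f(x^k)-f(x^{k+1})\ge c\|F^k\|^{2q}$ for a constant $c>0$. So $O(t^{2-2q})$ iterations satisfy $t/2<\|F^k\|\le t$. Summing over $t=2\epsilon,4\epsilon,\dots$ shows that $\|F^k\|\le\epsilon$ after $O(\epsilon^{2-2q})$ iterations.

In particular, $f(x^k)\le\epsilon^{2/q}$ after $O(\epsilon^{2/q-2})$ iterations. At most $\epsilon^{2/q}/(p\epsilon^2)$ later iterations can have $\|\nabla f(x^k)\|>\epsilon$. Since $\|\nabla f\|=O(\|F\|)$, Lemma 3.1 converts both counts into counts of linear systems. □

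**Remark 4.1.** The proof uses Assumption 3.1 (b) only through $x^k\in B(0,R)$. It therefore also covers the bounded sequences considered in [4, Theorem 5.1].

We now exclude the kink. The Jacobian of $F$ may still be singular.

**Assumption 4.1.** *There is $r_0>0$ with $r_i(x)\ge r_0$ for all $x\in\Omega$ and all $i$.*

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 be satisfied, and let $G$ be monotone. Then $\hat K_{\rm total}=O(\epsilon^{-3})$.*

*Proof.* There is a constant $L_F$ with $\|F(x+d)-F(x)-Jd\|\le L_F\|d\|^2$ for $x\in\Omega$ and $\|d\|\le1$. For $\|d\|\le r_0/(2+2L)$ this follows from the smoothness of $\phi$ off the origin. For the other $d$ it follows from the Lipschitz continuity of $F$.

As in [7, Lemma 1], damping of order $\|F\|$ now suffices. Fix a constant $C\ge\max(\|F^0\|,3L_F)$ and let $\mu\ge C\|F\|$. Since $\mathrm{pred}\ge0$, we have $\|F+Jd\|\le\|F\|$ and $\|d\|^2\le\|F\|/C\le1$. Thus

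$$\|F(x+d)\|^2\le\|F+Jd\|^2+(2L_F+L_F^2/C)\|F\|\|d\|^2\le\|F+Jd\|^2+\mu\|d\|^2,$$

that is, $\rho\ge1$.

Consider the iterations with $t/2<\|F^k\|\le t$. The update rule gives $\mu_{k+1}\le\max(\gamma_1\mu_k,\gamma_2Ct)$. So $\mu_k\le\gamma_2Ct$ for all but $O(\log(2+t^{-1}))$ of them.

Put $w=F+Jd$. Then $J^Tw=-\mu d$ and $F^Tw=\|F\|^2-2\,\mathrm{pred}$. If $\mathrm{pred}\le\|F\|^2/4$, Lemma 4.1 gives $\mu\|d\|\ge\|F\|^3/(16U)$. By (5), we have in all cases

$$\mathrm{pred}\ge\min\Big(\frac{\|F\|^2}{4},\frac{\|F\|^6}{512\,U^2\mu}\Big).$$

Only $t\le2\|F^0\|$ matters, so each remaining iteration reduces $f$ by at least a constant times $t^5$. Hence there are $O(t^{-3})$ iterations in this range. Summing over $t$ and applying Lemma 3.1 finishes the proof. □

## 5 Freezing the damping parameter

A small gradient alone does not make the LMM slow, because the method can reduce $\nu_k$ geometrically. In this section we show that four additional variables prevent this. From now on we assume $\eta_1<\eta_2$ and put $\eta:=(\eta_1+\eta_2)/2$. Asymptotic notation refers to a parameter $\tau\downarrow0$ unless stated otherwise.

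**Definition 5.1.** *For each small $\tau$, let a continuously differentiable $H:\mathbb R^m\to\mathbb R^m$, a point $y^0$ and numbers $s,N>0$ be given. Let $\Phi$ be the residual (1) for $H$, and put $\bar\epsilon:=\|\Phi(y^0)\|$. The family is* slow *if the following hold.*

(a) *$H(0)$, $H'(0)$, the global Lipschitz constant of $H'$ and the set $\{y\mid\|\Phi(y)\|\le2\bar\epsilon\}$ are bounded independently of $\tau$.*

(b) *$\bar\epsilon\to0$, $s=O(\bar\epsilon^3)$, $N\to\infty$ and $N=O(s^{-4/3})$.*

(c) *For each compact interval $\mathcal I\subset(0,\infty)$ and each $\theta>0$, there is $c>0$ such that the following holds for small $\tau$. Take steps (4) for $\Phi$ from $y^0$, with arbitrary $\mu_k\in\mathcal I$. Then, for $k\le cN$, we have $y^k>0$ and*

$$\frac{\|\Phi(y^k)\|}{\bar\epsilon},\ \ \frac{\mu_k\,\mathrm{ared}_k}{s^2},\ \ \frac{2\mu_k\,\mathrm{pred}_k}{s^2}\ \in[1-\theta,1+\theta].$$

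The oscillation comes from a scalar map. Let $\varphi(\xi):=\phi(-1,\xi)$, so that $\varphi<0<\varphi'$.

**Lemma 5.1.** *There are $c_0>0$ and $\xi_-<\xi_+$ such that*

$$T(\xi):=\xi-\frac{\varphi(\xi)\varphi'(\xi)+c_0}{\varphi'(\xi)^2}$$

*exchanges $\xi_-$ and $\xi_+$. Moreover, there are arbitrarily short closed intervals $W_\pm$ centered at $\xi_\pm$ with $T(W_\pm)\subset\operatorname{int}W_\mp$.*

*Proof.* We have $T'=\varphi''(\varphi\varphi'+2c_0)/\varphi'^3$. For $a\in[-1,0]$, let $T_a$ be the map with $c_0=-\varphi(a)\varphi'(a)/2$. Then $T_a'(a)=0$ and $T_a(a)>a$. At the endpoints we compute:

- For $a=-1$: $c_0=\frac32+\sqrt2$, $T_a(-1)=0$ and $T_a(0)=\frac12-\sqrt2>a$.
- For $a=0$: $c_0=1$, $T_a(0)=1$ and $T_a(1)=-3-2\sqrt2<a$.

By continuity, $T_a(T_a(a))=a$ for some $a$. Put $\xi_-=a$ and $\xi_+=T_a(a)$. Since $T'(\xi_-)=0$, for small $t$ we may give $W_+$ the radius $t$ and $W_-$ the radius $(1+|T'(\xi_+)|)t$. □

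**Lemma 5.2.** *Given a slow family, there are $c,R,L>0$ with the following property. For each small $\tau$ there are a strongly monotone $E:\mathbb R^4\to\mathbb R^4$ and a starting point such that $G(y,v):=(H(y),E(v))$ satisfies Assumption 3.1, and the LMM has*

$$\|F^k\|\ge\bar\epsilon/2,\qquad\|\nabla f(x^k)\|\ge s/2\qquad(0\le k\le cN).$$

*Proof.* *Step 1: the mapping.* Let $\mu_0$ be the first term of the sequence $\nu_0(2\bar\epsilon)^\delta\gamma_2^j$, $j\ge0$, that is at least $\nu_0$. Then $\mu_0\in[\nu_0,\gamma_2\nu_0]$. Put

$$\hat\mu:=\gamma_12^{-\delta}\mu_0,\qquad \mathcal I:=[\gamma_1\nu_0/4,\gamma_2\nu_0].$$

For $M\ge1$, let $\varphi_M(\xi):=\phi(\xi/M-1,\xi)$ and

$$Y_M:=\tfrac12\varphi_M^2+c_0\xi,\qquad T_{M,\mu}:=\xi-\frac{Y_M'}{\varphi_M'^2+\mu/M^2},\qquad P_{M,\mu}:=\frac{Y_M'^2}{2(\varphi_M'^2+\mu/M^2)}.$$

As $M\to\infty$, these converge to functions $Y,T,P$, uniformly for bounded $\xi$ and $\mu\in\mathcal I$. Since $\xi_\pm$ are not fixed by $T$, we have $P_*:=P(\xi_-)+P(\xi_+)>0$.

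Let $\theta\in(0,1/4)$ be a small number depending only on $\eta_1,\eta_2$, as required in Step 4. Take $c$ from Definition 5.1. Choose $W_\pm$ short, and then $M$ large, so that for $\xi\in W_\pm$ and $\mu\in\mathcal I$,

$$T_{M,\mu}(\xi)\in\operatorname{int}W_\mp,\qquad|Y_M(\xi)-Y(\xi_\pm)|\le\theta,\qquad|P_{M,\mu}(\xi)-P(\xi_\pm)|\le\theta. \tag{6}$$

Step 3 may require a larger $M$, still independent of $\tau$. Define $\sigma\asymp s$ by

$$P_*\sigma^2=\Big(\frac1\eta-\frac12\Big)\frac{s^2}{\hat\mu}. \tag{7}$$

For $v=(z_1,z_2,w,t)$, set

$$\begin{aligned}
E_i&=M(z_i+\sigma)\quad(i=1,2),\\
E_3&=\sqrt\sigma\,(c_0M+z_1+z_2)+\sigma w+\max(w-2,0)^2,\\
E_4&=M(t-at^0),
\end{aligned}$$

where $a\in(0,1)$ and the starting value $t^0\asymp\bar\epsilon$ are chosen in Step 3. The form $M(z_1^2+z_2^2)+\sqrt\sigma w(z_1+z_2)+\sigma w^2$ is positive definite, so $E$ is strongly monotone.

We will have $\|F^0\|=2\bar\epsilon$. By (3), the variables $z_1,z_2,t$, and then $w$, are uniformly bounded on $\Omega$. Together with Definition 5.1 (a), this gives Assumption 3.1 with fixed $R,L$.

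For a given $\mu$, the step splits over the three blocks $y$, $(z_1,z_2,w)$ and $t$. Both reductions are sums over these blocks.

*Step 2: the block $(z_1,z_2,w)$ oscillates.* Put $\xi_i=M(z_i+\sigma)/\sigma$, and start from $(\xi_1,\xi_2,w)=(\xi_-,\xi_+,1)$. Suppose that $\mu\in\mathcal I$, that $|w-1|\le1/2$, and that one $\xi_i$ lies in $W_-$ and the other in $W_+$.

The residual belonging to $z_i$ is $\sigma\varphi_M(\xi_i)$, with $z_i$-derivative $M\varphi_M'(\xi_i)$. The residual belonging to $w$ is $c_0M\sqrt\sigma+O(\sigma)$. Its $z_i$-derivatives are $\sqrt\sigma(1+o(1))$ and its $w$-derivative is $O(\sigma)$. Hence

$$g_{z_i}=\sigma M(Y_M'(\xi_i)+o(1)),\qquad g_w=O(\sigma^{3/2}).$$

The step in this block is therefore $O(\sigma)$, and (4) gives

$$(M^2\varphi_M'(\xi_i)^2+\mu)\,d_{z_i}=-g_{z_i}+O(\sigma^2),\qquad d_w=O(\sigma^{3/2}).$$

Thus the new values are $\xi_i^+=T_{M,\mu}(\xi_i)+o(1)$. By (6) and compactness, $\xi_1$ and $\xi_2$ exchange their intervals. In $O(N)$ steps, $w$ moves by $O(s^{1/6})$. So our suppositions persist for $k\le cN$, as long as the damping stays in $\mathcal I$.

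The same expansions show that this block contributes

$$\begin{aligned}
\mathrm{ared}&=\sigma^2\Big(\sum_i\big(Y_M(\xi_i)-Y_M(\xi_i^+)\big)+o(1)\Big),&&\text{so }|\mathrm{ared}|\le5\theta\sigma^2,\\
\mathrm{pred}&=\sigma^2\Big(\sum_iP_{M,\mu}(\xi_i)+o(1)\Big),&&\text{so }|\mathrm{pred}-P_*\sigma^2|\le3\theta\sigma^2.
\end{aligned} \tag{8}$$

Its residual has norm $O(\sqrt\sigma)=o(\bar\epsilon)$.

*Step 3: the block $t$ raises the damping once.* Let $\chi(t):=\phi(t,M(t-a))$. The residual of this block is $t^0\chi(t/t^0)$.

Fix $\bar a\in(\gamma_2\nu_0/(1+\gamma_2\nu_0),1)$. Uniformly in $a\in[0,\bar a]$, both $\chi(1)$ and $\chi'(1)$ equal $1+O(1/M)$. The trial point from $t^0$ is therefore $t^0t_\mu$, where

$$t_\mu=1-\frac{\chi(1)\chi'(1)}{\chi'(1)^2+\mu}=\frac{\mu}{1+\mu}+O(1/M)$$

uniformly in $a$ and $\mu>0$. For large $M$, the intermediate value theorem gives $a\in(0,\bar a)$ with $t_{\mu_0}=a$.

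For $\mu\le\mu_0/\gamma_2$, the difference $a-t_\mu$ exceeds a positive constant independent of $M$ and $\tau$. For large $M$ it follows that $\chi(t_\mu)\le M(t_\mu-a)\le-2\chi(1)$.

Choose $t^0>0$ so that $\|F^0\|=2\bar\epsilon$. Then $t^0\chi(1)=(\sqrt3+o(1))\bar\epsilon$. At iteration $0$, every trial before $\mu_0$ increases $f$ and is rejected.

The trial with $\mu_0$ makes the residual of this block zero. The block then contributes at least a positive constant times $\bar\epsilon^2$ to $\mathrm{ared}-\mathrm{pred}$, while the other blocks contribute $O(s^2)$. Hence $\rho>1$ and $\nu_1=\hat\mu\bar\epsilon^{-\delta}$. The variable $t$ never moves again.

*Step 4: the parameter is frozen.* Let $1\le k\le cN$, and suppose that $\nu_k=\nu_1$ and $\mu_0,\dots,\mu_{k-1}\in\mathcal I$. Then $\|F^k\|/\bar\epsilon\in[1-\theta,1+2\theta]$. So the first trial value lies in $\mathcal I$ and equals $\hat\mu(1+O(\theta))$. By Definition 5.1 (c), (7) and (8),

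$$\rho=\frac{(1+O(\theta))\,s^2/\hat\mu}{(\frac12+O(\theta))\,s^2/\hat\mu+P_*\sigma^2}=\eta+O(\theta),$$

with constants depending only on $\eta$ and $P_*$. For small $\theta$ we get $\eta_1<\rho<\eta_2$. The step is accepted and $\nu_{k+1}=\nu_1$, which closes the induction.

The two asserted inequalities follow from Definition 5.1 (c) and (5), applied to the block $y$. □

All iterates in this construction are points of differentiability of $F$. The choice of $J$ in Step 1 of the LMM therefore plays no role.

## 6 Application to the monotone problem

We next construct a slow monotone family in the plane. Let $b>0$ be a small constant with $b\le\min(1/100,\gamma_1\nu_0/24)$, and let $\ell\ge10$ be a large constant. Use polar coordinates $(r,\vartheta)$ around $y_c=(\ell,\ell)$, with unit vectors $e_r,e_\vartheta$. For $r>b$ put $\alpha=\arcsin(b/r)$ and

$$e:=\cos\alpha\,e_r+\sin\alpha\,e_\vartheta,\qquad e_\perp:=-\sin\alpha\,e_r+\cos\alpha\,e_\vartheta .$$

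The polar angle $\vartheta+\alpha$ of $e$ has gradient $e_\perp/(r\cos\alpha)$. Hence $e'=e_\perp e_\perp^T/(r\cos\alpha)$.

Fix smooth functions $\zeta_1,\zeta_2$ with values in $[0,1]$. Let $\zeta_1$ equal $1$ on $[0.8,1.2]$ and vanish outside $[0.5,1.5]$. Let $\zeta_2$ equal $1$ on $[0.9,1.1]$ and vanish outside $[0.8,1.2]$. With $\omega$ understood modulo $2\pi$, define

$$\omega:=\frac{r-1}\tau-\vartheta,\qquad A:=r-\tau\zeta_2(r)\sin\omega,\qquad V:=(1-\zeta_1(r))(y-y_c)+\zeta_1(r)Ae,$$

$$H_i(y):=\tau V_i+\zeta_1(r)\frac{\tau^2V_i^2}{2(y_i-\tau V_i)}\qquad(i=1,2). \tag{9}$$

Squaring shows that $\phi\big(a,t+\frac{t^2}{2(a-t)}\big)=t$ for $a>\max(t,0)$. Therefore $\Phi=\tau Ae$ for $0.8\le r\le1.2$.

**Lemma 6.1.** *For suitable $b,\ell$ and all small $\tau$, we have $H'\succeq\frac14b\tau^2I$ on $\mathbb R^2$. The first and second derivatives of $H$ are bounded independently of $\tau$. If $\|\Phi(y)\|\le2\tau$, then $|y_i-\ell|\le4$ for $i=1,2$.*

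*Proof.* Outside the annulus $0.8\le r\le1.2$, we have $V=y-y_c+\zeta_1r(e-e_r)$. There $\|V'-I\|$ is at most an absolute constant times $b$, so $V'\succeq\frac12I$ for small $b$.

In the annulus, put $\kappa=1-\zeta_2\cos\omega\in[0,2]$. Then

$$V'=e\nabla A^T+\frac{A}{r\cos\alpha}e_\perp e_\perp^T,\qquad\nabla A=(\kappa-\tau\zeta_2'\sin\omega)e_r+\frac{\tau(1-\kappa)}re_\vartheta. \tag{10}$$

Since $\sin^2\omega\le\kappa(2-\kappa)\le2\kappa$, we have $|\tau\zeta_2'\sin\omega|\le\kappa/2+O(\tau^2)$. For small $\tau$ it follows that

$$e^T\nabla A\ge\frac\kappa4+0.6\,b\tau,\qquad(e_\perp^T\nabla A)^2\le(2b\kappa+2\tau)^2\le\frac\kappa4+8\tau^2 .$$

Also $A/(r\cos\alpha)\ge1/2$. For $p=p_1e+p_2e_\perp$ we obtain

$$p^TV'p\ge\big(e^T\nabla A-(e_\perp^T\nabla A)^2\big)p_1^2+\tfrac14p_2^2\ge\tfrac12b\tau\|p\|^2 .$$

For $r\le1.5$, both $V$ and $V'$ are bounded by absolute constants. The Jacobian of the second term in (9) thus has norm at most $C\tau^2/\ell$, with $C$ absolute. Taking $\ell\ge4C/b$ proves the first claim. The second follows from $V'=O(1)$ and $V''=O(1/\tau)$.

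The last claim is clear for $r\le1.5$. For $r>1.5$ we have $H=\tau(y-y_c)$, and (3) gives $|\min(y_i,H_i)|\le4\tau$. This forces first $y_i\ge\ell-4$ and then $y_i\le\ell+4$. □

The iterates will follow the spiral strip

$$S:=\{y\mid|r-1|\le1/20,\ \omega\in[0,2\tau]\}.$$

On $S$, (10) gives

$$A=r+O(\tau^2),\qquad\nabla A=\frac\tau re_\vartheta+O(\tau^2),\qquad\|V'\|\le2,\qquad\|V'e_r\|\le2b. \tag{11}$$

**Lemma 6.2.** *Let $y\in S$ and $d=-h\nabla A(y)+u$, where $0<h=O(\tau)$, $u=O(h\tau^2)$ and $|e_r^Tu|\le h\tau^2/4$. For small $\tau$,*

$$\omega(y+d)\in[0,2\tau],\qquad|r(y+d)-r(y)|\le3h\tau^2,\qquad A(y)-A(y+d)=h\tau^2(r^{-2}+O(\tau)).$$

*Proof.* Let $\Delta$ denote increments. Since $\|d\|=O(h\tau)$, Taylor's formula for $r$ and $\vartheta$ gives

$$\Delta r=-h(1-\cos\omega)+e_r^Tu+O(h\tau^3),\qquad\Delta\vartheta=-h\tau(r^{-2}+O(\tau)).$$

This proves the bound on $\Delta r$, and shows that

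$$\Delta\omega=h\tau\Big(\frac1{r^2}-\frac{\omega^2}{2\tau^2}+\frac{e_r^Tu}{h\tau^2}+O(\tau)\Big)=O(\tau^2).$$

As $0.9\le r^{-2}\le1.11$, the increment is positive for $\omega\le\tau$ and negative for $\omega\ge1.8\tau$. So $\omega$ stays in $[0,2\tau]$. Finally,

$$\Delta A=\Delta r-\tau\Delta\omega\,(1+O(\tau^2))=\tau\Delta\vartheta+O(h\tau^4).\qquad\square$$

We can now show that both bounds of Theorem 4.1 (a) are attained.

**Theorem 6.1.** *Fix $n\ge6$ and parameters of the LMM with $\eta_1<\eta_2$. There are $c,R,L>0$ such that, for each small $\epsilon$, some monotone $G$ and starting point satisfying Assumption 3.1 have $\hat K_{\rm total}\ge c\epsilon^{-4}$. Another such instance has $K_{\rm total}\ge c\epsilon^{-4/3}$.*

*Proof.* Take $H$ from (9) and $y^0=y_c+(1,0)\in S$. We claim that this family is slow with $\bar\epsilon=\tau$, $s=\tau^3$ and $N=\tau^{-4}$. Condition (b) is clear, and (a) follows from Lemma 6.1.

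For (c), let $y\in S$ and $\mu\in\mathcal I$. By (11), $J=O(\tau)$, and $g=\tau^2A\nabla A$ has norm $\tau^3(1+O(\tau))$. By (4), $d=-h\nabla A+O(\tau^5)$ with $h=\tau^2A/\mu$. Lemma 6.2 applies, and together with (5) it gives

$$\mu\,\mathrm{ared}=\tau^6(1+O(\tau)),\qquad2\mu\,\mathrm{pred}=\tau^6(1+O(\tau)),\qquad\Delta r=O(\tau^4).$$

For small $c$ and $k\le c\tau^{-4}$, the iterates therefore stay in $S$ and satisfy $|A-1|\le\theta$. This proves the claim.

Now apply Lemma 5.2, with $\tau=4\epsilon$ for the first bound and $\tau=(4\epsilon)^{1/3}$ for the second. This settles $n=6$. For larger $n$, add components $G_i=x_i-1$ with $x_i^0=1$, which never move. □

**Remark 6.1.** These mappings are strongly monotone, with a modulus that tends to zero with $\epsilon$. This is consistent with the logarithmic bound of [4], whose constant depends on the regularity of the instance.

The same spiral shows that Theorem 4.2 is sharp. Here a smooth oscillation holds the damping at order $\tau$.

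**Theorem 6.2.** *Fix $n\ge3$ and parameters of the LMM with $\eta_1<\eta_2$. There are $c,R,L,r_0>0$ such that, for each small $\epsilon$, some monotone $G$ and starting point satisfying Assumptions 3.1 and 4.1 have $\hat K_{\rm total}\ge c\epsilon^{-3}$.*

*Proof.* As before, it suffices to treat $n=3$.

*Step 1: the mapping.* Let $j\ge0$ be the least integer with $\hat\nu:=\nu_0\gamma_1^j\tau^{\delta-1}\le\nu_0$. Then $\hat\nu>\gamma_1\nu_0$. Put $\lambda_k=\gamma_1^{\max(j-k,0)}$, and define $\xi^0\ge\hat\xi>0$ by

$$\frac2{1+4\hat\nu^2\hat\xi^2}=\eta,\qquad(\xi^0+\hat\xi)\prod_{k<j}(1-\lambda_k)=2\hat\xi .$$

Both numbers are $\asymp1$, because $\prod_{i\ge1}(1-\gamma_1^i)>0$. Choose a smooth even function $\Psi$, with $\Psi,\Psi',\Psi''$ bounded independently of $\tau$, such that

$$\Psi(\xi)=\tfrac12\hat\nu(|\xi|+\hat\xi)^2\qquad\text{for }\hat\xi/2\le|\xi|\le\xi^0+1 .$$

Write $x=(y,z)$, $\xi=(z-\ell)/\tau^2$ and $\Lambda=1+\tau^3\zeta_1(r)\Psi(\xi)$. Define $(G_1,G_2)$ by (9) with $V$ replaced by $\Lambda V$, and let $G_3=\tau(z-\ell)$. Start from $y^0=y_c+(1,0)$ and $\xi=\xi^0$.

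The difference $(G_1,G_2)-H$ has $y$-derivative $O(\tau^4)$, $z$-derivative $O(\tau^2)$ and second derivatives $O(1)$. By Lemma 6.1, the quadratic form of $G'$ at $(p,p_3)$ is at least

$$\tfrac15b\tau^2\|p\|^2-O(\tau^2)\|p\||p_3|+\tau p_3^2\ge0 .$$

So $G$ is monotone. As in Lemma 6.1, all coordinates on $\Omega$ are within $4$ of $\ell$. Hence both assumptions hold with fixed constants.

*Step 2: one step.* Suppose that $y\in S$, $|\xi|\le\xi^0+1$ and $\nu_k=\nu_0\gamma_1^{\min(k,j)}$. Put $\lambda=\lambda_k$ and $\iota=|r-1|+\tau$. Then

$$F=\begin{pmatrix}\tau\Lambda Ae\\O(\tau^3)\end{pmatrix},\qquad J=\begin{pmatrix}\tau\Lambda V'&\tau^2\Psi'V\\0&O(\tau)\end{pmatrix},\qquad g=\begin{pmatrix}\tau^2\Lambda^2A\nabla A\\\tau^3(r^2\Psi'+O(\tau))\end{pmatrix}.$$

The first trial value is $\mu=\hat\nu\tau\lambda^{-1}(\|F\|/\tau)^\delta\ge0.9\gamma_1\nu_0\tau$. Put $h=\tau^2\Lambda^2A/\mu\asymp\lambda\tau$. Then $d=O(h\tau)$ and $J^TJd/\mu=O(h\tau^2)$. So $d_y=-h\nabla A+u$ with $u=O(h\tau^2)$, and (11) gives

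$$|e_r^Tu|=\mu^{-1}\big|(\tau\Lambda V'e_r)^T(\tau\Lambda V'd_y+O(h\tau^3))\big|\le5bh\tau^3/\mu\le h\tau^2/4 .$$

Thus Lemma 6.2 applies, and $r$ changes by $O(\lambda\tau^3)$. From that lemma, (4) and (5), we obtain

$$\begin{aligned}
\xi^+&=\xi-\lambda\Psi'(\xi)/\hat\nu+O(\lambda\iota),\\
2\,\mathrm{pred}&=\lambda\tau^5\hat\nu^{-1}\big(1+\Psi'(\xi)^2+O(\iota)\big),\\
\mathrm{ared}&=\lambda\tau^5\hat\nu^{-1}\big(1+\hat\nu\lambda^{-1}(\Psi(\xi)-\Psi(\xi^+))+O(\iota)\big).
\end{aligned} \tag{12}$$

*Step 3: induction.* The sum $\sum_{k<j}\lambda_k$ is bounded. For $k<j$ we therefore get inductively $\iota=O(\tau)$ and

$$\xi^{k+1}+\hat\xi=(1-\lambda_k)(\xi^k+\hat\xi)+O(\lambda_k\tau).$$

So $\xi^k$ stays within $O(\tau)$ of $[\hat\xi,\xi^0]$, and $\xi^j=\hat\xi+O(\tau)$. In these iterations, (12) gives

$$\rho=2\,\frac{1+(1-\lambda_k/2)\Psi'(\xi^k)^2}{1+\Psi'(\xi^k)^2}+O(\tau)\ge2-\gamma_1-O(\tau)>1 .$$

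Each first trial is accepted and $\nu$ is multiplied by $\gamma_1$, as supposed in Step 2.

For $j\le k\le c\tau^{-3}$, we have $\lambda_k=1$ and $\iota=O(c+\tau)$. Now (12) gives

$$\xi^{k+1}=-\hat\xi\operatorname{sgn}\xi^k+O(c+\tau),\qquad\rho=\eta+O(c+\tau).$$

The error in $\xi$ does not accumulate, since the leading term depends only on the sign of $\xi^k$. For small $c$, each first trial is accepted, $\nu$ is unchanged and $y$ stays in $S$. Hence $\|F^k\|\ge\tau/2$ for $k\le c\tau^{-3}$. Take $\tau=4\epsilon$. □

## 7 Application to the $P_0$ problem

In the proof of Lemma 4.2, each coordinate may lose a cube. A triangular mapping realizes all of these losses.

Let $\pi:=\frac12\phi^2$. For $a\in[1/4,2]$ and small $b$, this function is analytic, and $\pi(a,b)=b^2/2-b^3/(2a)+O(b^4)$. Its partial derivatives satisfy

$$\pi_a=\frac{b^3}{2a^2}+O(b^4),\quad\pi_b=b+O(b^2),\quad\pi_{aa}=O(b^3),\quad\pi_{ab}=O(b^2),\quad\pi_{bb}=1+O(b). \tag{13}$$

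Fix $m\ge1$, and put $h_m=\tau$ and $y_m^0=1$. For $i=m-1,\dots,1$, put $y_i^0=1-h_{i+1}$ and choose $h_i\asymp h_{i+1}^{1/3}$ with

$$\pi_a(y_i^0,h_i)=\pi_b(y_{i+1}^0,h_{i+1}).$$

This is possible by (13) and the intermediate value theorem. Define

$$H_1=h_1+\max(y_1-2,0)^2,\qquad H_i=1-y_{i-1}+\max(y_i-2,0)^2\quad(2\le i\le m). \tag{14}$$

Taking the first index at which two points differ shows that $H$ is a $P_0$-function. We have $H_i(y^0)=h_i$, and the gradient of $\frac12\|\Phi\|^2$ at $y^0$ is $(0,\dots,0,s)$, where

$$s:=\pi_a(1,\tau)\asymp\tau^3\asymp h_1^{3^m}\asymp\bar\epsilon^{\,3^m}. \tag{15}$$

**Remark 7.1.** With $m=n$, (15) shows that the exponent $3^n$ in Lemma 4.2 cannot be reduced if the constant is to depend only on $n,R,L$.

**Lemma 7.1.** *The family (14) is slow with $N=\tau^{-3}$.*

*Proof.* Condition (b) follows from (15). The bounds on $H$ in (a) are clear, and (3) bounds $y_1,\dots,y_m$ in turn on the set in (a).

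For (c), let a tilde denote the first $m-1$ components. Consider the convex set

$$Q:=\{y\mid\|\tilde y-\tilde y^0\|\le\tau/2,\ |y_m-1|\le1/2\}.$$

On $Q$ we have $H=o(1)$ and $H_m=O(\tau)$. By (13), both $J^TJ$ and the Hessian of $\frac12\|\Phi\|^2$ have the block form

$$\begin{pmatrix}I+o(1)&O(\tau^2)\\O(\tau^2)&O(\tau^3)\end{pmatrix}.$$

Suppose that $y$ satisfies the inequalities defining $Q$ with halved right-hand sides, that $\|\tilde g\|\le\tau^{9/2}$, and that $|g_m-s|\le s/2$. For $\mu\in\mathcal I$ we have $d=O(\tau^3)$, and (4) yields

$$\tilde d=-\frac{\tilde g}{1+\mu}+o(\tau^{9/2}),\qquad d_m=-\frac{g_m}\mu+O(\tau^6).$$

The step stays in $Q$. Integrating the Hessian along it gives the new gradient

$$\tilde g^+=\frac\mu{1+\mu}\tilde g+o(\tau^{9/2}),\qquad g_m^+=g_m+O(\tau^6).$$

So $\|\tilde g^+\|\le\tau^{9/2}$. Over $c\tau^{-3}$ steps, the changes of $\tilde y$, $y_m$ and $g_m/s$ are $O(\tau^{3/2})$, $O(c)$ and $O(c)$, respectively. For small $c$, our suppositions therefore persist.

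The same estimates show that $\mathrm{ared}$ and $2\,\mathrm{pred}$ both equal $g_m^2/\mu+O(\tau^9)$. The total decrease of the merit function is $O(\tau^3)=o(\bar\epsilon^2)$. This proves (c) for small $c$. □

**Theorem 7.1.** *Fix $n\ge5$ and parameters of the LMM with $\eta_1<\eta_2$. There are $c,R,L>0$ such that, for each small $\epsilon$, some $P_0$-function $G$ and starting point satisfying Assumption 3.1 have $\hat K_{\rm total}\ge c\,\epsilon^{-3^{n-4}}$.*

*Proof.* Apply Lemma 5.2 to (14) with $m=n-4$. Both $H$ and $E$ are $P_0$-functions, and hence so is $G$. By (15), we can take $\tau\asymp\epsilon^{3^{m-1}}$ with $\bar\epsilon>2\epsilon$. Then $N\asymp\epsilon^{-3^m}$. □

## 8 Concluding remarks

Under Assumption 3.1, with $\eta_1<\eta_2$ and $n\ge6$, the LMM on monotone NCPs has worst-case order $\epsilon^{-4}$ for the residual and $\epsilon^{-4/3}$ for the gradient. Under Assumption 4.1 the residual order is $\epsilon^{-3}$. The extra power of $\epsilon^{-1}$ comes from the damping. It falls to the order of $\|F\|$ on smooth problems, but variables with negligible residual near the kink can hold it at a constant level.

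For $P_0$-functions we have determined the exponent only up to a constant factor. Our lower bounds do not cover $\eta_1=\eta_2$, and we do not know whether six variables are needed in Theorem 6.1. It also remains open how closely one fixed monotone problem can approach the rate $\|F^k\|\asymp k^{-1/4}$.
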